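# Scale-Free Error Bounds for Backward Loss Correction over Convex Classes of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward correction removes the bias of class-dependent label noise, but it makes the loss unbounded below, and this is commonly blamed for overfitting. We prove that the unbounded part can prevent overfitting instead.

We minimize the corrected loss over a convex class of bounded functions whose outputs are multiplied by a scale $R$, and bound the expected clean test error by a quantity that *decreases* in $R$. The bound is finite-sample and distribution-free, and it allows an independently estimated noise matrix. It covers three losses:

- backward-corrected cross-entropy for two classes, when both flip rates are positive;
- its one-versus-all version, when the noise matrix has positive entries;
- a randomized softmax version, for every invertible noise matrix.

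In particular, global minimizers over ReLU networks of any fixed depth of at least two and unlimited width are consistent for deterministic clean labels, however fast their path-norm budget grows.

Among differentiable, strictly convex, monotone Lipschitz binary losses, the property holds exactly for backward corrections of losses that flatten on correct predictions. It fails for forward correction. From depth three onward, it can also fail if the path norm is replaced by the Euclidean norm.

## 1. Introduction

Patrini et al. [1] proposed two ways to train a network when labels are flipped according to a matrix $T$. Backward correction applies $T^{-1}$ to the loss, and forward correction applies $T$ to the predictions. Their guarantees concern the population risk. They also expected correction to help high-capacity models on finite samples, where a network can memorize every wrong label.

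Existing theory does not confirm this. Risk bounds for corrected losses [2, 3] grow with the scale of the model, and they are vacuous once it can fit the noise. The prevailing view is pessimistic: forward correction memorizes under long training [4], and backward correction is thought to be worse because its training loss tends to $-\infty$ [5, 6].

On clean separable data, cross-entropy needs no upper limit on the scale, since its minimizers approach a maximum-margin classifier [7]. We ask whether a corrected loss can restore this property under noise. Our results are as follows.

- Over any convex class with small Rademacher complexity that separates the clean labels with a margin, backward correction recovers most clean *training* labels at every large scale (Theorem 1).
- For the three losses in the abstract, the *test* error obeys a similar bound (Theorem 2). The usual term "scale times complexity" is replaced by "complexity over margin", where the margin is that of a comparator.
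- This applies to models that learn features: global minimizers over deep ReLU networks under a path-norm constraint, and the limit of noisy gradient descent on infinitely wide two-layer networks (Section 4.3).
- Plain gradient flow on two-layer leaky ReLU networks of any width does not memorize, on average over time, for linearly separable data and balanced initialization (Theorem 4).
- We characterize the convex binary losses with this property, under the regularity conditions above (Theorem 5). We also give counterexamples outside the hypotheses of Theorem 2 (Theorem 6).

## 2. Related work

*Corrected losses.* The binary unbiased loss is due to Natarajan et al. [2]; see [1, 3] for many classes. Negative empirical risk is usually treated as a defect [5, 6]. Feng et al. [4] set backward correction aside for this reason, and document the collapse of forward correction. The unhinged loss [8] gives a classifier that is independent of scale, but it can be inaccurate on separable data [9].

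*Overparameterized models.* Robustness is known under early stopping [10] or tuned regularization [11]. Interpolating noise can be harmless in high dimension [12] or for suitable kernels [13], but it is harmful for univariate ReLU networks [14]. Our predictors do not interpolate the noise, and we impose no lower bound on the dimension.

*Proof ideas.* Theorem 1 is a perceptron-type argument. Its closest precedent is the analysis by Diakonikolas et al. [15] of the leaky ReLU loss for noisy halfspaces, which is the large-scale limit of the binary corrected loss. They pass to test error by uniform convergence. That route is closed here, since our classes have infinite VC dimension and the learned function need not have a margin.

We use a leave-one-out comparison instead, in the tradition of [16]. Garg et al. [17] showed that failing to fit randomly labeled examples certifies generalization. Our randomized targets combine such examples with negative label smoothing [18]. Theorem 4 adapts the potential argument of [19]. The exponent $2/L$ in Theorem 6 is familiar from deep linear models [20].

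## 3. Preliminaries

Examples $(x,y)$, with $y\in[c]$, are drawn independently from an unknown distribution. We observe $\tilde y$ in place of $y$, where $\Pr(\tilde y=k\mid x,y)=T_{yk}$ and $T$ is invertible. Let $e_j$ be the standard basis vectors and $p(u)$ the softmax of $u\in\mathbb R^c$.

A *target* is a vector $m\in\mathbb R^c$ whose entries sum to one. Its cross-entropy is
$$\ell(m,u)=-\sum_j m_j\log p_j(u)=\log\sum_j e^{u_j}-\langle m,u\rangle ,$$
with gradient $p(u)-m$. Backward correction takes $m$ to be row $\tilde y$ of $T^{-1}$, so that $\mathbb E[m\mid x,y]=e_y$. If $m$ has a negative entry, the loss is unbounded below.

Let $\mathcal F$ be a convex set of functions $\mathcal X\to[-1,1]^c$. Let $\Omega:\mathcal F\to[0,\infty]$ be a convex penalty that is finite somewhere; the main case is $\Omega=0$. Training at scale $R>0$ means minimizing
$$\frac1n\sum_{i=1}^n\ell\big(m_i,Rf(x_i)\big)+\Omega(f)\quad\text{over } f\in\mathcal F. \tag{1}$$
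We assume that minimizers exist for every sample and every positive multiple of $\Omega$, as they do in our applications. Suprema and selections are taken to be measurable.

The margin, clean error and hinge risk are
$$M_f(x,y)=f_y(x)-\max_{j\ne y}f_j(x),\qquad \operatorname{err}(f)=\Pr(M_f\le0),\qquad H_\gamma(f)=\mathbb E\,(1-M_f/\gamma)_+ .$$
Ties count as errors. We write $\hat H_\gamma$ for the hinge risk on the sample, with clean labels. With independent random signs $\sigma_i$, set
$$\mathfrak R_n=\sum_{j=1}^c\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\sigma_if_j(x_i)\Big| .$$
This complexity does not involve $R$.

For two classes we also use labels $\pm1$, the score $h=u_+-u_-$, and the scalar $\xi=m_+-\mathbf 1\{y=+1\}$. Then
$$\ell=\log(1+e^{-yh})-\xi h,\qquad -\partial_h\ell=\xi+yq,\qquad q=\frac1{1+e^{yh}} . \tag{2}$$

## 4. Loss correction and robustness at every scale

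### 4.1. Recovering the training labels

Let $\xi_i=m_i-e_{y_i}$, and define
$$\rho_n=\sup_{f,g\in\mathcal F}\frac1n\sum_i\langle\xi_i,f(x_i)-g(x_i)\rangle .$$

**Theorem 1.** *Let $\hat f$ minimize (1), for any targets, and let $p_i=p(R\hat f(x_i))$. For every $g\in\mathcal F$ and $\gamma>0$,*
$$\frac1n\sum_i(1-p_{i,y_i})\le\hat H_\gamma(g)+\frac1\gamma\Big(\rho_n+\frac{\log c+\Omega(g)}R\Big).$$
*If the triples $(x_i,y_i,m_i)$ are i.i.d., with $\|m\|_\infty\le B$ and $\|\mathbb E[m\mid x,y]-e_y\|_1\le\Delta$, then $\mathbb E\rho_n\le4B\mathfrak R_n+2\Delta$.*

**Proof.** Moving from $\hat f$ toward $g$ cannot decrease (1). Since $\Omega$ is convex and non-negative,
$$\frac Rn\sum_i\langle m_i-p_i,\;g(x_i)-\hat f(x_i)\rangle\le\Omega(g).$$
Substituting $m_i=e_{y_i}+\xi_i$ gives
$$\frac1n\sum_i\langle e_{y_i}-p_i,g(x_i)\rangle\le\rho_n+\frac{\Omega(g)}R+\frac1{nR}\sum_i\langle e_{y_i}-p_i,R\hat f(x_i)\rangle .$$
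Each summand on the right is at most $\log c$, because for all $u$ and $y$,
$$u_y-\langle p(u),u\rangle\le\log\sum_je^{u_j}-\langle p(u),u\rangle=-\sum_jp_j(u)\log p_j(u)\le\log c .$$
Each summand on the left satisfies
$$\langle e_y-p,g\rangle=\sum_{j\ne y}p_j(g_y-g_j)\ge(1-p_y)M_g\ge\gamma\big[(1-p_y)-(1-M_g/\gamma)_+\big].$$
This proves the first claim.

For the second, split $\xi_i$ into its conditional mean given $(x_i,y_i)$ and a centered part. The mean contributes at most $2\Delta$. For each coordinate $j$, conditional symmetrization and the contraction principle give
$$\mathbb E\sup_f\Big|\sum_i\big(m_{ij}-\mathbb E[m_{ij}\mid x_i,y_i]\big)f_j(x_i)\Big|\le2B\,\mathbb E\sup_f\Big|\sum_i\sigma_if_j(x_i)\Big| .$$
Sum over $j$, once for $f$ and once for $g$. ∎

Fitting the noise earns at most $R\rho_n$. Moving toward a separating function earns, to first order, about $R\gamma$ times the fraction of wrong predictions. Both effects are linear in $R$, so the scale cancels.

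### 4.2. From training labels to test error

Say that a target $m$ *favors* class $j$ if $m=e_j$, or if $c=2$ and $m_j\ge1$. A target favors at most one class.

**Theorem 2.** *Let $(x_i,y_i,m_i)$ be i.i.d. Suppose that, almost surely,*

1. *$\|m\|_\infty\le B$ and $\|\mathbb E[m\mid x,y]-e_y\|_1\le\Delta$;*
2. *$\Pr(m\text{ favors }j\mid x,y)\ge\tau>0$ for every $j\ne y$.*

*Let $\hat f$ minimize (1) to within $\varepsilon/n$, where $\varepsilon\ge0$. Then, for every $R>0$,*
$$\boxed{\;\mathbb E\operatorname{err}(\hat f)\le\frac{2e^{\varepsilon}}\tau\inf_{g\in\mathcal F,\ \gamma>0}\Big[H_\gamma(g)+\frac1\gamma\Big(4B\mathfrak R_{n+1}+2\Delta+\frac{\log c+\Omega(g)}R\Big)\Big].\;}\tag{3}$$

**Proof.** Draw $n+1$ triples. Write $\ell_i(f)=\ell(m_i,Rf(x_i))$ and $J_i=n\Omega+\sum_{k\ne i}\ell_k$. Let $f^{-i}$ be the learner's output when triple $i$ is omitted. Let $\bar f$ be an exact minimizer of $J_i+\ell_i$, an objective that does not depend on $i$. Then
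$$J_i(\bar f)+\ell_i(\bar f)\le J_i(f^{-i})+\ell_i(f^{-i})\le J_i(\bar f)+\varepsilon+\ell_i(f^{-i}),$$
and so
$$\ell_i(\bar f)\le\ell_i(f^{-i})+\varepsilon. \tag{4}$$

If $m$ favors $j$, then $\ell(m,u)$ is $-\log p_j(u)$ plus a non-increasing function of $p_j(u)$. The extra term is zero for $m=e_j$, and it is $-(m_j-1)\log\frac{p_j}{1-p_j}$ for $c=2$. Hence, when $m_i$ favors $j$, inequality (4) forces
$$p_j(R\bar f(x_i))\ge e^{-\varepsilon}p_j(Rf^{-i}(x_i)).$$
It follows that
$$1-p_{y_i}(R\bar f(x_i))\ge e^{-\varepsilon}\sum_{j\ne y_i}\mathbf 1\{m_i\text{ favors }j\}\;p_j(Rf^{-i}(x_i)).$$
The function $f^{-i}$ is independent of triple $i$, and an error implies $p_y\le1/2$. Taking expectations,
$$\mathbb E\big[1-p_{y_i}(R\bar f(x_i))\big]\ge\tau e^{-\varepsilon}\,\mathbb E\big[1-p_{y_i}(Rf^{-i}(x_i))\big]\ge\frac{\tau e^{-\varepsilon}}2\,\mathbb E\operatorname{err}(\hat f).$$
Average over $i$, and apply Theorem 1 to $\bar f$, whose penalty is $\frac n{n+1}\Omega$. ∎

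In words, a test point on which the model errs would stay wrong if it joined the sample with the matching wrong label. Theorem 1 says that few training points are wrong, so few test points can be.

### 4.3. The overall algorithm

Let $\hat T$ be an invertible stochastic matrix, either fixed or estimated from separate data on which we condition. Let $b$ be row $\tilde y$ of $\hat T^{-1}$. Each construction below satisfies condition 1 with
$$\Delta=\max_y\|(T\hat T^{-1}-I)_{y\cdot}\|_1,\qquad B=1+2\max_{j,k}|(\hat T^{-1})_{jk}| .$$

**(A) Two classes.** Take $m=b$, which is the loss of [1] unchanged. If $\det\hat T>0$, the diagonal entries of $\hat T^{-1}$ are at least one. Thus $m$ favors $\tilde y$, and $\tau=\min(T_{12},T_{21})$.

**(B) Softmax, any invertible $T$.** Toss a fair coin once for each example. On heads, take $m=e_J$ with $J$ uniform in $[c]$. On tails, take $m=2b-\frac1c\mathbf 1$. We call these targets *dithered*. Their average is $b$, so their average loss is the backward-corrected one. Here $\tau=1/(2c)$.

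**(C) One versus all, $T$ with positive entries.** For each $j$, train a separate binary model with target $(b_j,1-b_j)$, and predict the class with the highest score. This is the exact backward correction of the one-versus-all logistic loss.

Column $j$ of $\hat T^{-1}$ averages to one under row $j$ of $\hat T$, and to zero under every other row. It therefore has an entry $\ge1$ and an entry $\le0$. So Theorem 2 applies to each binary problem with $\tau=\min_{y,k}T_{yk}$. The total error is at most the sum of the $c$ bounds.

> **Algorithm 1: Training without an upper limit on the scale**
>
> 1. If $T$ is unknown, compute $\hat T$ from a separate part of the data.
> 2. Form targets by (A), (B) or (C), and keep them fixed.
> 3. Minimize (1) with $\Omega=0$ and any $R\ge\sqrt n$.

*Deep ReLU networks.* Let $\mathcal X=[-1,1]^d$ and $\mathcal G_0=\{1,x_1,\dots,x_d\}$. Define
$$\mathcal G_{l+1}=\{1\}\cup\{\max(g,0):g\in\operatorname{conv}(\pm\mathcal G_l)\}.$$
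Let $\mathcal F_L$ consist of the functions whose coordinates lie in the uniform closure of $\operatorname{conv}(\pm\mathcal G_{L-1})$. Up to closure, $R\mathcal F_L$ is the set of depth-$L$ ReLU networks of any width whose $\ell_1$ path norm is at most $R$ for each output. All layers are trained.

This class is convex and compact. Layerwise contraction gives $\mathfrak R_n\le C_L\,c\sqrt{\log(2d)/n}$, where $C_L$ depends only on $L$ [21]. For $L\ge2$ and large $R$, it can fit any labeling of distinct inputs.

**Corollary 3.** *Fix $L\ge2$, and minimize (1) over $\mathcal F_L$ with $\Omega=0$. Use targets (B), or targets (A) with $\det T>0$ and both flip rates positive. If $\hat T\to T$ and $R_n\to\infty$, then for every distribution,*
$$\limsup_{n\to\infty}\ \sup_{R\ge R_n}\mathbb E\operatorname{err}(\hat f)\le\frac4\tau\operatorname{err}^*,$$
*where $\operatorname{err}^*$ is the clean Bayes error. For deterministic clean labels the limit is zero.*

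*If $\hat T=T$ and some $g\in\mathcal F_L$ has margin at least $\gamma$ almost surely, the expected error is $O(1/(\gamma\sqrt n))$ for all $R\ge\sqrt n$. The constant depends only on $L,c,d,T$.*

**Proof.** The rate is immediate from (3). For the limit, let $y^*$ be the Bayes classifier. Since $\mathcal G_1\subseteq\mathcal G_{L-1}$, the union $\bigcup_RR\mathcal F_L$ contains all two-layer networks, and these are dense in $L^1$.

Given $\delta>0$, choose $f_0$ in this union with $\mathbb E\|f_0(x)-e_{y^*(x)}\|_\infty\le\delta$. Choose $\gamma$ so that $g=\gamma f_0\in\mathcal F_L$. Then $H_\gamma(g)\le2\operatorname{err}^*+2\delta$. The other terms of (3) vanish as $n\to\infty$, uniformly over $R\ge R_n$. ∎

*Noisy gradient descent.* Theorem 2 also covers a gradient method that learns features. For $x\in[-1,1]^d$ and $\theta=(a,w,w_0)$ with $a\in\mathbb R^c$, let
$$\phi_\theta(x)=\tanh(a)\tanh(\langle w,x\rangle+w_0),\qquad f_\nu=\int\phi_\theta\,d\nu .$$
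The functions $f_\nu$, over all probability measures $\nu$, form a convex class with $\mathfrak R_n=O(c\sqrt{d/n})$. Start from $\nu_0=N(0,I)$, and let $\nu_t$ be the law of
$$d\theta_t=-\Big[\frac Rn\sum_i\nabla_\theta\phi_{\theta_t}(x_i)^{\!\top}\big(p(Rf_{\nu_t}(x_i))-m_i\big)+\lambda\theta_t\Big]dt+\sqrt{2\lambda}\,dW_t .$$

The training loss is convex in $\nu$. Its first variation is bounded, and has a gradient that is Lipschitz in $\theta$ and, for the Wasserstein distance, in $\nu$. Under these conditions, $\nu_t$ converges in relative entropy to the unique minimizer of the loss plus $\lambda\mathrm{KL}(\cdot\|\nu_0)$, for every $\lambda>0$ [22, 23].

Hence $f_{\nu_t}$ converges uniformly to a minimizer of (1) with $\Omega(f)=\lambda\inf\{\mathrm{KL}(\nu\|\nu_0):f_\nu=f\}$. Since ties count as errors, $\operatorname{err}$ is upper semicontinuous. So (3) bounds $\mathbb E\limsup_t\operatorname{err}(f_{\nu_t})$, and the bound only improves as $R$ grows or $\lambda$ shrinks.

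### 4.4. Digression: gradient flow at finite width

For linearly separable data, the training guarantee needs neither noise in the dynamics nor global optimality. Consider the binary network
$$h(x)=\sum_ja_j\,\phi(\langle w_j,x\rangle),\qquad\phi(z)=\max(z,\kappa z),\quad0<\kappa<1,$$
of any finite width, on inputs in the unit ball of $\mathbb R^d$. Let $\mathcal L$ be the average of the losses (2), and let $\alpha_i=\xi_i+y_iq_i$. A gradient flow is a locally absolutely continuous curve that satisfies, almost everywhere,
$$\dot a_j=\frac1n\sum_i\alpha_i\phi(\langle w_j,x_i\rangle),\qquad\dot w_j=\frac{a_j}n\sum_i\alpha_is_{ij}x_i,\qquad s_{ij}\in\partial\phi(\langle w_j,x_i\rangle).$$

Let $\rho^*$ be the supremum of $\|\frac1n\sum_i\xi_is_ix_i\|$ over $w\ne0$ and $s_i\in\partial\phi(\langle w,x_i\rangle)$. Suppose that the targets are unbiased, $n\ge d$, and hyperplanes through the origin have probability zero. Then $\mathbb E\rho^*=O(B\sqrt{d/n})$. Indeed, fewer than $d$ examples lie on any such hyperplane, and the functions $\langle v,x\rangle\mathbf 1\{\langle w,x\rangle>0\}$ have pseudo-dimension $O(d)$.

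**Theorem 4.** *Suppose that $y_i\langle w^*,x_i\rangle\ge\gamma$ for a unit vector $w^*$ and all $i$. Suppose that $|a_j|=\|w_j\|$ initially, and that $\mathcal L<\log2$ at some time. Then $\bar q=\frac1n\sum_iq_i$ satisfies*
$$\limsup_{t\to\infty}\frac1t\int_0^t\bar q(s)\,ds\le\frac{3\rho^*}{\kappa\gamma}.$$

The training error against the clean labels is at most $2\bar q$.

**Proof.** The flow preserves $a_j^2-\|w_j\|^2$. It also satisfies $-\dot{\mathcal L}=\sum_j(\dot a_j^2+\|\dot w_j\|^2)$ almost everywhere. The kink does not affect this, because $\langle w_j,x_i\rangle$ has zero derivative at almost every time when it vanishes.

Put $N=\sum_ja_j^2$ and $D=(\kappa\gamma\bar q-\rho^*)_+$. Balance gives $|\frac1n\sum_i\xi_ih(x_i)|\le\rho^*N$, and we have $y_iq_ih(x_i)\le\log2$. Therefore
$$\mathcal L\ge-\rho^*N,\qquad\dot N=\frac2n\sum_i\alpha_ih(x_i)\le2\rho^*N+2\log2,\qquad-\dot{\mathcal L}\ge\sum_j\langle\dot w_j,w^*\rangle^2\ge ND^2 .$$
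Let $E(t)=1+\mathcal L(0)-\mathcal L(t)$. It is non-decreasing, and $1\le E\le C+\rho^*N$ for a constant $C>0$.

Suppose $E\to\infty$. Then $\rho^*>0$ and $N\to\infty$. The bound on $\dot N$ gives $\limsup t^{-1}\log E\le2\rho^*$. Also $(\log E)'\ge D^2N/(C+\rho^*N)$. So the time average of $D^2$ has upper limit at most $2(\rho^*)^2$.

Suppose instead that $E$ is bounded. Then $\int_0^\infty ND^2<\infty$. Since $|h|\le N$ and $\mathcal L$ eventually stays below a constant smaller than $\log2$, the quantity $N$ is eventually bounded away from zero. So the time average of $D^2$ tends to zero.

In both cases, conclude by Jensen's inequality and $\kappa\gamma\bar q\le D+\rho^*$. ∎

## 5. Comparing with other losses and constraints

### 5.1. Which losses tolerate every scale

Fix flip rates $\eta_+,\eta_->0$ with $\eta_++\eta_-<1$. A binary loss is a pair of functions $\ell_+,\ell_-$ of the score. Minimize its empirical risk over linear scores $h(x)=\langle w,x\rangle$ with $\|w\|\le R$, and take a minimizer of least norm.

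Call the loss *safe* if, for every $\gamma>0$,
$$\lim_{n\to\infty}\ \sup_P\ \limsup_{R\to\infty}\ \mathbb E\operatorname{err}=0 .$$
Here $P$ ranges over distributions on the unit ball, in any finite dimension, whose clean labels are separated by a unit vector with margin $\gamma$.

**Theorem 5.**

*(a) Let $\ell_\pm$ be differentiable, strictly convex and $\Lambda$-Lipschitz, with $\ell_+$ decreasing and $\ell_-$ increasing. Then the loss is safe if and only if $\ell=T^{-1}\bar\ell$ for a loss $\bar\ell$ with*
$$\bar\ell_+'(+\infty)=\bar\ell_-'(-\infty)=0 .$$

*(b) If $\ell_\pm$ are continuous and bounded below, and $\inf_{u\ge0}\ell_-(u)>\inf\ell_-$, then the loss is not safe.*

Part (b) includes cross-entropy, its forward correction, and its backward correction clipped at zero for each example.

**Proof.** For (a), let $\bar\ell=T\ell$, and put
$$\alpha_i=-\ell'_{\tilde y_i}(h(x_i)),\qquad\xi_i=-\ell'_{\tilde y_i}(y_i\cdot\infty).$$
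By convexity, $\alpha_i=\xi_i+y_ir_i$ with $0\le r_i\le\Lambda$, and $r_i\to0$ as $y_ih(x_i)\to\infty$. The stated condition says exactly that $\mathbb E[\xi_i\mid x_i,y_i]=0$.

*Sufficiency.* Let $w^*$ be the separating unit vector. Optimality gives $\sum_i\alpha_i\langle Rw^*-w,x_i\rangle\le0$. Since $|h|\le R$, we have $r_iy_ih(x_i)\le o(R)$ uniformly. Hence
$$\frac\gamma n\sum_ir_i\le2\Big\|\frac1n\sum_i\xi_ix_i\Big\|+o(1)\qquad(R\to\infty).$$
The norm on the right has expectation at most $\Lambda/\sqrt n$.

Apply this to $n+1$ examples. If example $i$ is flipped and the model trained without it errs on it, then (4) and strict monotonicity give $y_ih(x_i)\le0$. Strict convexity then gives $r_i\ge c_0$, where $c_0>0$ depends only on the loss. Thus
$$\limsup_{R\to\infty}\mathbb E\operatorname{err}\le\frac{2\Lambda}{c_0\gamma\min(\eta_+,\eta_-)\sqrt{n+1}} .$$

*Necessity.* By symmetry, suppose $D=-\bar\ell_+'(+\infty)\ne0$. Let all clean labels be $+1$, so that $\mathbb E\xi_i=D$ and $\alpha_i\ge\xi_i$. The optimality conditions are
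$$\mu w=\sum_i\alpha_ix_i,\qquad0\le\mu\le\Lambda n/R. \tag{5}$$

*Case $D>0$.* Put mass $1-\delta$ on $x^1=(\frac12,\frac{\sqrt3}2)$ and mass $\delta$ on $x^2=(\frac12,-\frac{\sqrt3}2)$. Let $S_1,S_2$ be the sums of $\alpha_i$ at these points. Then $\mu h(x^2)=S_2-S_1/2$.

With probability tending to one, $S_1\ge(1-\delta)Dn-o(n)$ and $S_2\le\Lambda\delta n+o(n)$, for all $R$. So for a small fixed $\delta$, the point $x^2$ is misclassified.

*Case $D<0$.* Let $x$ be uniform on the $n$ points $x^a=(e_0+e_a)/\sqrt2$. Let $S_a$ be the sum of $\alpha_i$ at $x^a$, and let $S=\sum_aS_a$. By (5),
$$2\mu h(x^a)=S+S_a .$$
Choose $k$ with $\Pr(\mathrm{Poisson}(1)\ge k)<|D|/(4\Lambda)$. Then choose $k'$ with $k'\ell_-'(0)>\Lambda k+1$. By the law of large numbers for occupancy counts, the following hold with probability tending to one, for a constant $\beta>0$:

- $\sum_i\xi_i\le-3|D|n/4$;
- at most $|D|n/(4\Lambda)$ examples lie at points sampled more than $k$ times;
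- at least $\beta n$ points are sampled exactly $k'$ times, always with a flipped label.

We claim that $S\le\Lambda k+1$ for large $R$. Otherwise, every point sampled at most $k$ times has $h(x^a)\ge R/(2\Lambda n)$. Its examples then have $r_i\le|D|/4$ once $R$ is large. This gives $S\le(-\frac34+\frac14+\frac14)|D|n<0$, a contradiction.

Now take one of the $\beta n$ points. If $h(x^a)\ge0$, then $S_a\le-k'\ell_-'(0)$, so $2\mu h(x^a)<0$, which is impossible. The error is therefore at least $\beta$.

*Part (b).* Use the last distribution. Its points are linearly independent, so as $R\to\infty$ the total loss at each point tends to its infimum. Every point sampled once, with a flipped label, is then misclassified. The expected mass of these points tends to $\eta_+/e$. ∎

The slope conditions in (a) determine $\eta_+$ and $\eta_-$. Hence no loss in that family is safe for two different noise matrices.

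The two-point example also shows that the rate $n^{-1/2}$ cannot be improved for backward correction in general. Take $D=0$ and let $\delta$ be a small multiple of $n^{-1/2}$. By the central limit theorem, $x^2$ is misclassified with constant probability.

### 5.2. The role of the remaining assumptions

**Theorem 6.** *Use backward-corrected cross-entropy with the true $T$, no dithering and no penalty. In each setting below there is, for every $n$, a problem with deterministic clean labels that are separable with a fixed margin, such that the stated failure occurs. It occurs for all sufficiently large $R$, with probability at least $\frac12-o(1)$.*

*(a) With two classes, $0<\eta_+<1$, $\eta_-=0$ and norm-bounded linear scores, every minimizer has error at least $\frac12-o(1)$.*

*(b) With three classes and symmetric noise of total rate in $(0,\frac23)$, there is a convex class with $\mathfrak R_n=O(n^{-1/2})$ over which some minimizer has error $1-o(1)$.*

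*(c) With two classes and symmetric noise of rate in $(0,\frac12)$, take bias-free ReLU networks of depth $L\ge3$ and any widths at least two, subject to $\sum_l\|W_l\|_F^2\le LR^{2/L}$. Every minimizer has error at least $\frac12$.*

For $L=2$ and unlimited width, the constraint in (c) describes $R$ times a convex class, so Theorem 2 applies. Depth three is therefore the exact threshold for the Euclidean constraint on these networks.

**Proof of (a).** Put the positive class, of mass $\frac12$, at $e_0$. Spread the negative class uniformly over $x^a=(e_0+e_*+e_a)/\sqrt3$ for $a\in[n^2]$, where $e_*$ is a further basis vector. The vector $e_0-2e_*$ separates the classes with a fixed margin.

Negative examples have $\xi_i=0$. Let $A$ be the sum of $\alpha_i$ over positive examples, and $Q$ the sum of $q_i$ over negative ones. We have $A\ge A_0=\sum_i\xi_i$, and $A_0>0$ with probability tending to $\frac12$.

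Set $V=A/\sqrt3-2Q/3$. By (5), unseen negative points have $\mu h=V$, and negative examples have $\mu h(x_i)\le V-q_i/3$. Suppose $V\le0$. Then some negative example has $q_i\ge A_0/(2n)$, and so $h(x_i)\le-A_0R/(6\Lambda n^2)$. For large $R$ this contradicts $q_i\le e^{h(x_i)}$. Thus $V>0$, and all unseen negative points are misclassified.

**Proof of (b).** The matrix $T^{-1}$ has diagonal entries $1+2a$ and off-diagonal entries $-a$, for some $a>0$. Let $x$ be uniform on $[n^3]$ and let $y=1$. Put $\delta=a/(2+4a)$, and let $Z$ be the triangle with vertices $(0,0)$, $(\delta,1)$ and $(1,\delta)$. The class consists of the functions
$$f_1=0,\qquad(f_2,f_3)(x)=\Big(\frac\delta{2n}-s\Big)(1,1)-\frac{z_x}n,\qquad s\in[0,\tfrac12],\quad z_x\in Z.$$
It is convex, has $\mathfrak R_n=O(n^{-1/2})$, and attains margin at least $\frac14$ at $s=\frac12$.

With probability tending to $\frac12$, the sampled inputs are distinct and $\sum_i(m_{i2}+m_{i3})>0$. As $R\to\infty$, the summed loss divided by $R$ converges uniformly to
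$$\sum_i\max_jf_j(x_i)+\Big(s-\frac\delta{2n}\Big)\sum_i(m_{i2}+m_{i3})+\frac1n\sum_i\langle(m_{i2},m_{i3}),z_{x_i}\rangle .$$
For each of the three possible targets, the inner product has a negative minimum over $Z$. That minimum is attained on the edge opposite the origin, where both coordinates are at least $\delta$. There the first sum also takes its least value, zero.

So every minimizer of the limit has $s=0$. By compactness, minimizers have $s<\delta/(2n)$ for large $R$. Setting $z_x=0$ off the sample leaves the loss unchanged and misclassifies every unseen input.

**Proof of (c).** Let $e_1$ and $e_2$ be equally likely, with labels $+1$ and $-1$. Write $u=h(e_1)$, $v=-h(e_2)$ and $r=2/L<1$. We first show that
$$u,v>0\quad\Longrightarrow\quad u^r+v^r\le R^r. \tag{6}$$

The product of the layer norms is at most $R$, so it suffices to treat $R=1$ and layers of unit norm. Let $a$ and $b$ be the representations of $e_1$ and $e_2$ entering layer $l$. They are non-negative and $a\ne0$. Thus $b=ta+\delta z$, where $t\ge0$, $z\perp a$ is a unit vector, and $\delta$ is the distance from $b$ to the ray through $a$.

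Put $c_l=\|W_la\|^2/\|a\|^2$, so that $\|W_lz\|^2\le1-c_l$. The activation is positively homogeneous and 1-Lipschitz. Hence the layer multiplies $\|a\|$ by at most $\sqrt{c_l}$, and $\delta$ by at most $\sqrt{1-c_l}$.

Both quantities start at one, and they end at $u$ and $v$. So $u^2\le\prod_lc_l$ and $v^2\le\prod_l(1-c_l)$. The arithmetic–geometric mean inequality gives (6).

By (2), the summed loss is
$$n_1\log(1+e^{-u})+n_2\log(1+e^{-v})-s_1u-s_2v,$$
where $n_k$ counts the examples at $e_k$, and $s_k$ is the sum of $y_i\xi_i$ over them. With probability tending to $\frac34$, we have $s=\max(s_1,s_2)>0$.

Suppose that minimizers with $u,v>0$ exist for arbitrarily large $R$, say with $u\ge v$. Both $(R,0)$ and $(0,R)$ are attainable, so $s_1u+s_2v\ge sR-n\log2$. Together with (6), this forces $u/R\to1$, $v/R\to0$ and $s_1=s$.

Inequality (6) also gives $R-u\ge v(R/v)^{1-r}$. Moving to $(R,0)$ therefore lowers the loss by at least
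$$v\big[s(R/v)^{1-r}-n-|s_2|\big],$$
which is positive for large $R$. This contradicts optimality. ∎

| Loss | Test error over convex classes at large scale |
|---|---|
| Uncorrected, forward-corrected, or clipped | can stay bounded away from zero |
| Backward, two classes, both flip rates positive | bounded by (3) |
| Backward, one versus all, positive $T$ | bounded by a sum of $c$ terms (3) |
| Backward, one-sided noise or three-class softmax | can stay bounded away from zero |
| Dithered backward, any invertible $T$ | bounded by (3) |

*Table 1. Summary of the guarantees.*

## 6. Discussion and Conclusion

The two corrections of [1] share their population minimizer, but they differ on finite samples. Forward correction needs the capacity of the model to be limited. Backward correction, dithered where necessary, needs no upper limit on the scale of a convex class. Its negative tail is essential: clipping each loss at zero removes the guarantee.

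This does not contradict reports of overfitting with unbiased losses. The bound is informative only when the complexity and the error in $\hat T$ are small compared with $\tau\gamma$. Moreover, Theorem 6 exhibits failures under one-sided noise, as in positive-unlabeled learning [5], and under Euclidean constraints on deep networks.

Our results have limits. The test bounds hold in expectation and concern near-global minimizers, and we make no claim about training time. With random clean labels we obtain a multiple of the Bayes error, not consistency. For plain gradient flow at finite width we control only the training error. A test bound in that setting remains open, as does one for undithered softmax with three or more classes over the particular classes $\mathcal F_L$.

## References

[1] G. Patrini, A. Rozza, A. K. Menon, R. Nock, L. Qu. Making deep neural networks robust to label noise: a loss correction approach. CVPR, 2017.

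[2] N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NIPS, 2013.

[3] B. van Rooyen, R. Williamson. A theory of learning with corrupted labels. JMLR, 2018.

[4] C. Feng et al. Deconstructing the failure of ideal noise correction: a three-pillar diagnosis. arXiv:2603.12997, 2026.

[5] R. Kiryo, G. Niu, M. du Plessis, M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. NIPS, 2017.

[6] Y.-T. Chou, G. Niu, H.-T. Lin, M. Sugiyama. Unbiased risk estimators can mislead. ICML, 2020.

[7] C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. NeurIPS, 2019.

[8] B. van Rooyen, A. K. Menon, R. Williamson. Learning with symmetric label noise: the importance of being unhinged. NIPS, 2015.

[9] P. Long, R. Servedio. The perils of being unhinged. arXiv:2112.04590, 2021.

[10] M. Li, M. Soltanolkotabi, S. Oymak. Gradient descent with early stopping is provably robust to label noise for overparameterized neural networks. AISTATS, 2020.

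[11] W. Hu, Z. Li, D. Yu. Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. ICLR, 2020.

[12] S. Frei, N. Chatterji, P. Bartlett. Benign overfitting without linearity. COLT, 2022.

[13] F. Boncoraglio, L. Zdeborová. When is early stopping beneficial under label noise? arXiv:2610.33846, 2026.

[14] G. Kornowski, G. Yehudai, O. Shamir. From tempered to benign overfitting in ReLU neural networks. NeurIPS, 2023.

[15] I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. COLT, 2023.

[16] T. Jaakkola, D. Haussler. Probabilistic kernel regression models. AISTATS, 1999.

[17] S. Garg, S. Balakrishnan, J. Z. Kolter, Z. Lipton. RATT: leveraging unlabeled data to guarantee generalization. ICML, 2021.

[18] J. Wei et al. To smooth or not? When label smoothing meets noisy labels. ICML, 2022.

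[19] A. Brutzkus, A. Globerson, E. Malach, S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. ICLR, 2018.

[20] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Implicit bias of gradient descent on linear convolutional networks. NeurIPS, 2018.

[21] B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. COLT, 2015.

[22] L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. TMLR, 2022.

[23] A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. AISTATS, 2022.
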